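\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Scal}{\mathcal{S}_\theta}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lmax}{L_{\mathsf{max}}}
\newcommand{\Lsmax}{L_{\sigma_\mathsf{max}}}

\title{A Short Proof of Stationarity for Plug-and-Play Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior sampler with a learned image prior needs a convergence guarantee
that tolerates errors in that prior. For \emph{plug-and-play Monte Carlo (PMC)},
Sun, Wu, Chen, Feng, and Bouman bounded the time-averaged relative Fisher
information, allowing non-log-concave likelihoods, inexact scores, and weighted
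annealing. We give a simpler proof of their result. It is the usual argument for
inexact gradient descent, carried out on square-integrable random vectors:
expanding one inner product produces a negative square, which cancels the
contribution of the drift to the discretization error. The proof uses no
Fokker--Planck equation, no second derivatives of the potential, and no lemma
bounding the drift by the Fisher information. All four theorems of Sun et al.\
follow under their hypotheses, with smaller constants.
\end{abstract}

\section{Introduction}

Noisy and incomplete measurements $y$ rarely determine an image $x\in\R^n$.
Bayesian imaging describes the remaining uncertainty by the posterior
\begin{equation}
\pi(x)\propto \ell(y|x)\,p(x),
\end{equation}
where $\ell$ is the likelihood and $p$ is the prior. For realistic images, the
prior is usually available only through a network that approximates the score
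of a smoothed version of $p$.

Sun et al.~\cite{Sun} studied four Langevin samplers for this setting. Their main
result, stated once for each sampler in \cite[Theorems~1--4]{Sun}, says that the
relative Fisher information averaged over $N$ steps is $O(1/N)$, up to errors
caused by the step-size, the smoothing, and the network. Their proof follows
Balasubramanian et al.~\cite{Bal}, whose argument is the simplest earlier one
that we know for a bound of this kind. Much of the work in both proofs goes into
estimating the size of the drift, which controls how far one step moves.

In this paper we show that this estimate can be avoided. Our contributions are
the following.
\begin{itemize}
\item We prove a Fisher information bound for Langevin iterations with an
arbitrary inexact drift (Theorem~\ref{Th:General}). The discretization analysis
consists of one identity, the triangle inequality, and Cauchy--Schwarz. It covers
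every step-size below $1/L$, where $L$ is a Lipschitz constant of
$\nabla\log\pi$.
\item We differentiate the Kullback--Leibler divergence along a step by an
elementary tangent-line argument. This requires no integration by parts and no
moment condition on the initial law.
\item We deduce the four theorems of \cite{Sun} at once (Theorem~\ref{Th:PMC}).
\end{itemize}

\section{Background}

\subsection{Stationarity in Fisher information}

Write $\pi=e^{-f}$ and $g=-\log\ell(y|\cdot)$, so that
$\nabla f=\nabla g-\nabla\log p$. With $|\cdot|$ the Euclidean norm, the
\emph{Kullback--Leibler (KL)} divergence and the \emph{relative Fisher
information (FI)} of a density $\nu$ are
\[
\KL(\nu\,\|\,\pi)=\int\nu\log\frac{\nu}{\pi}\,dx,
\qquad
\FI(\nu\,\|\,\pi)=\int\Big|\nabla\log\frac{\nu}{\pi}\Big|^2\nu\,dx .
\]
The Langevin diffusion is the Wasserstein gradient flow of KL~\cite{JKO}, and FI
is the squared norm of the gradient. Small FI was therefore proposed
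in~\cite{Bal} as a notion of approximate stationarity for sampling.

\subsection{Related convergence analyses}

\subsubsection{The standard argument}
The proofs in \cite{Bal,Sun} have three stages.
\begin{enumerate}
\item Following Vempala and Wibisono~\cite{VW}, they derive a Fokker--Planck
equation for the interpolated iterates. Integration by parts and Young's
inequality then bound the derivative of KL by $-\frac34\FI$ plus an error.
\item They bound this error by the drift at the start of the step, and use a
self-bounding inequality to pass to the drift at the current point.
\item They apply the \emph{gradient moment lemma} of Chewi et al.~\cite{Chewi},
$\E_\nu|\nabla f|^2\le\FI(\nu\,\|\,\pi)+2nL$, or a variant of it, and absorb the
resulting multiple of FI. The lemma needs another integration by parts and a
bound on $\Delta f$.
\end{enumerate}
We keep the interpolation and the final telescoping sum. The first stage is
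replaced by a direct calculation. The other two become unnecessary, because we
retain a negative term that is lost when Young's inequality is applied.
Table~\ref{Tab:Proofs} compares the arguments.

\begin{table}[t]
\centering\small
\caption{Ingredients of the proofs for an inexact drift. Here $\hat L$ is the
Lipschitz constant of the mean drift, and $\Lmax\ge L$ is defined in
Theorem~\ref{Th:PMC}.}
\label{Tab:Proofs}
\medskip
\begin{tabular}{lcccl}
\toprule
Reference & Fokker--Planck & Gradient moment lemma & $f\in C^2$ & Step-size\\
\midrule
\cite[Theorem 7]{Bal} & used & used & assumed & $\gamma\hat L<1/14$\\
\cite[Theorems 1--4]{Sun} & used & used & assumed & $\gamma\Lmax\le1/\sqrt{32}$\\
Theorem~\ref{Th:General} & no & no & no & $\gamma L<1$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Later developments}
FI bounds have since been obtained for zeroth-order~\cite{SahinZO},
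variance-reduced~\cite{SahinVR}, robust~\cite{SahinRobust}, and
parallel~\cite{Wei} Langevin methods. The analysis in \cite{SahinVR} already
dispenses with Lipschitz continuity of the score network. Chewi and
Wibisono~\cite{CW} obtain a better complexity with a different algorithm, the
proximal sampler. Absolute continuity of KL along an Euler step is proved in
\cite[Lemma~32]{Ali} for initial laws with finite second moment. That proof uses
a path-space entropy bound, the Gaussian score identity, and the Wasserstein
chain rule of \cite{AGS}; see also \cite[Appendix~D]{Zhu}.

\subsubsection{Origin of the tools}
The individual tools below are known. Expanding an inner product and keeping the
negative square of the step is standard in nonconvex optimization; see, for
example, \cite[Lemma~2]{PAGE}. Differentiating KL with the noise held fixed is
the path derivative of variational inference~\cite{Roeder}. Deriving a chain rule
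from a supporting inequality is the usual method for semiconvex
functionals~\cite{AGS}. Lemma~\ref{Le:Finite} uses an auxiliary backward kernel,
as in \cite{Salimans}. Tweedie's formula~\cite{Efron} and the log-convexity of
Laplace transforms are classical. What we have not found in earlier work is the
use of the decomposition~\eqref{Eq:Move}, which lets the optimization argument
handle the whole discretization error.

\section{Method: Plug-and-Play Monte Carlo}

The four algorithms of \cite{Sun} have the form
\begin{equation}\label{Eq:Iter}
x_{k+1}=x_k-\gamma\Fcal_k(x_k)+\sqrt{2\gamma}\,Z_k,\qquad k=0,\dots,N-1,
\end{equation}
where $\gamma>0$ and the $Z_k\sim\mathcal N(0,I)$ are independent of each other
and of $x_0\sim\nu_0$. The drift is
\begin{equation}\label{Eq:Drift}
\Fcal_k(x)=\nabla g(x)-\alpha_k\,\Scal\big(x-\kappa\gamma\nabla g(x),\sigma_k\big),
\qquad \kappa\in\{0,1\},
\end{equation}
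with score network $\Scal$, smoothing levels $\sigma_k>0$, and weights
$\alpha_k\ge1$.

The choice $\kappa=0$ is modeled on regularization by denoising
(RED)~\cite{RED}, and $\kappa=1$ on plug-and-play priors (PnP)~\cite{PnP}. The
\emph{stationary} algorithms PMC-RED and PMC-PnP take $\alpha_k=1$ and
$\sigma_k=\sigma$; the former goes back to \cite{Laumont}. The \emph{annealed}
algorithms APMC-RED and APMC-PnP take decreasing schedules, with $\alpha_k$
eventually equal to one.

For $0\le t\le\gamma$, define
\begin{equation}\label{Eq:Interp}
\nu_{k\gamma+t}=\text{the law of }\ x_k-t\Fcal_k(x_k)+\sqrt{2t}\,Z_k .
\end{equation}
A Brownian increment over time $t$ has the law of $\sqrt t\,Z_k$, so these are
exactly the laws of the continuous interpolation used in \cite{Sun}.

\section{Stationary-Distribution Analysis}

\subsection{A Langevin step as inexact gradient descent}

\begin{assumption}\label{As:Lik}
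The function $g$ is differentiable, and $\nabla g$ is $L_g$-Lipschitz.
\end{assumption}

\begin{assumption}\label{As:Prior}
The function $\log p$ is differentiable, and $\nabla\log p$ is $L_p$-Lipschitz.
\end{assumption}

Thus $\nabla f$ is Lipschitz with constant $L=L_g+L_p$. To see the idea of the
proof, first omit the noise. Suppose that $|v-\nabla f(x)|\le\delta$ and
$0\le t\le\gamma<1/L$, and put $u=\nabla f(x-tv)$. Then
\[
2\frac{d}{dt}f(x-tv)+|u|^2
=|u-v|^2-|v|^2
\le(\delta+\gamma L|v|)^2-|v|^2
\le\frac{\delta^2}{1-\gamma^2L^2}.
\]
No bound on $|v|$ was needed. We will show that the same line holds for a
Langevin step, with KL in place of $f$, once the score of the current law is
added to both $u$ and $v$. The noise only changes $\delta$ to
$\delta+L\sqrt{2nt}$.

\begin{theorem}[Inexact drift]\label{Th:General}
Suppose that Assumptions~\ref{As:Lik} and~\ref{As:Prior} hold.
Run~\eqref{Eq:Iter} with any Borel maps $\Fcal_k$, and set
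$\delta_k^2=\E|\Fcal_k(x_k)-\nabla f(x_k)|^2$. If $\gamma L<1$, then
\begin{equation}\tag{T1}\label{Eq:T1}
\frac1{N\gamma}\int_0^{N\gamma}\FI(\nu_t\,\|\,\pi)\,dt
\le\frac{2\KL(\nu_0\,\|\,\pi)}{N\gamma}
+\frac{2}{1-\gamma^2L^2}\Big(nL^2\gamma+\frac1N\sum_{k=0}^{N-1}\delta_k^2\Big).
\end{equation}
\end{theorem}
\begin{proof}
The argument is in Supplement~\ref{Sec:ProofGeneral}.
\end{proof}

\subsection{Convergence of stationary and annealed PMC}

The remaining hypotheses are also those of \cite{Sun}, with the same numbering.
Each bound is required for all $x\in\R^n$ and $\sigma>0$. We write
$p_\sigma=p*\mathcal N(0,\sigma^2I)$.

\begin{assumption}\label{As:Score}
The map $\Scal(\cdot,\sigma)$ is $L_\sigma$-Lipschitz, and
$|\Scal(x,\sigma)-\nabla\log p_\sigma(x)|\le\varepsilon_\sigma<\infty$.
\end{assumption}

\begin{assumption}\label{As:Mismatch}
$|\nabla\log p_\sigma(x)-\nabla\log p(x)|\le C\sigma$.
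\end{assumption}

\begin{assumption}[PnP variants only]\label{As:Rg}
$|\nabla g(x)|\le R_g$.
\end{assumption}

\begin{assumption}[Annealed variants only]\label{As:Rs}
$|\Scal(x,\sigma)|\le R_s$.
\end{assumption}

\begin{theorem}[PMC and APMC]\label{Th:PMC}
Run~\eqref{Eq:Iter} with the drift~\eqref{Eq:Drift}. Suppose that
Assumptions~\ref{As:Lik}--\ref{As:Mismatch} hold, together with
Assumption~\ref{As:Rg} if $\kappa=1$ and Assumption~\ref{As:Rs} if some
$\alpha_k>1$. Put
\[
\Lmax=L_g+\max\Big\{L_p,\ \max_{k<N}\alpha_kL_{\sigma_k}(1+\kappa\gamma L_g)\Big\}.
\]
If $\gamma\Lmax\le1/\sqrt{32}$, then
\begin{equation}\tag{T2}\label{Eq:T2}
\frac1{N\gamma}\int_0^{N\gamma}\FI(\nu_t\,\|\,\pi)\,dt
\le\frac{2\KL(\nu_0\,\|\,\pi)+\gamma\zeta}{N\gamma}
+\underbrace{\mathsf A\gamma}_{\text{step-size}}
+\underbrace{9C^2\bar\sigma^2}_{\text{smoothing}}
+\underbrace{9\bar\varepsilon^2}_{\text{network}},
\end{equation}
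where $\bar\sigma^2=\frac1N\sum_{k<N}\sigma_k^2$,
$\bar\varepsilon^2=\frac1N\sum_{k<N}\varepsilon_{\sigma_k}^2$,
$\Lsmax=\max_{k<N}L_{\sigma_k}$, and
\[
\mathsf A=3nL^2+2\kappa\Lsmax R_g^2,
\qquad
\zeta=9\sum_{k<N}(\alpha_k-1)^2R_s^2 .
\]
The $R_g$ term is absent when $\kappa=0$, and $\zeta=0$ when all $\alpha_k=1$.
\end{theorem}
\begin{proof}
The deduction from Theorem~\ref{Th:General} is in Supplement~\ref{Sec:ProofPMC}.
\end{proof}

For each of the four algorithms, the step-size condition is the one in
\cite{Sun}. Since $L\le\Lmax$, Table~\ref{Tab:Constants} shows that
\eqref{Eq:T2} implies each of the four original bounds term by term.

\begin{table}[ht]
\centering\small
\caption{Numerical coefficients in the bounds. The statement of
\cite[Theorem~4]{Sun} prints $\mathsf D_2$ before $\bar\varepsilon^2$; we read
this as $\mathsf D_3=48$, as in its proof.}
\label{Tab:Constants}
\medskip
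\begin{tabular}{lccccc}
\toprule
& $\KL/(N\gamma)$ & $n\Lmax^2\gamma$ & $\Lsmax R_g^2\gamma$
& $C^2\bar\sigma^2$, $\bar\varepsilon^2$ & in $\zeta$\\
\midrule
PMC-RED \cite[Theorem 1]{Sun}  & 4 & 24 & -- & 24 & --\\
PMC-PnP \cite[Theorem 2]{Sun}  & 4 & 24 & 7  & 36 & --\\
APMC-RED \cite[Theorem 3]{Sun} & 4 & 24 & -- & 36 & 36\\
APMC-PnP \cite[Theorem 4]{Sun} & 4 & 24 & 9  & 48 & 48\\
\midrule
Theorem~\ref{Th:PMC}           & 2 & 3  & $2\kappa$ & 9 & 9\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The stationarity guarantees for PMC follow from the descent argument for inexact
gradients, with Tweedie's formula accounting for the injected noise. The size of
the drift cancels, so it never has to be compared with the Fisher information.
Annealing, smoothing, network error, and the choice between PnP and RED enter
only through the distance between the drift and $\nabla f$.

\newpage
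\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}

{\LARGE\noindent\textbf{Supplementary Material}}

\section{Technical Proofs}

Section~\ref{Sec:Lemmas} justifies differentiating KL along one step.
Section~\ref{Sec:ProofGeneral} contains the discretization analysis, and
Section~\ref{Sec:ProofPMC} specializes it to PMC. The only facts about KL that we
quote are that it is nonnegative and does not increase on passing to marginals.

\medskip\noindent\textbf{Notations\quad}
For random vectors, $\langle U,V\rangle=\E[U\cdot V]$ and $\|U\|^2=\E|U|^2$ are
the inner product and squared norm of $L^2$. The density of $\mathcal N(0,2tI)$
is $\phi_t$. Since $\nabla f$ is $L$-Lipschitz,
\begin{equation}\label{Eq:Smooth}
|f(x')-f(x)-\nabla f(x)\cdot(x'-x)|\le\tfrac L2|x'-x|^2 .
\end{equation}

We study a single step, with time measured from its start and $\gamma L<1$. Let
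$X\sim\nu_0$ and $Z\sim\mathcal N(0,I)$ be independent, and let $W=\Fcal(X)$ for
a Borel map $\Fcal$. For $0\le t\le\gamma$, set
\[
X_t=X-tW+\sqrt{2t}\,Z\sim\nu_t,\qquad
H(t)=\KL(\nu_t\,\|\,\pi),\qquad
\delta=\|W-\nabla f(X)\| .
\]
We assume that $H(0)$ and $\delta$ are finite.

For $t>0$ and $M=X-tW$, the density of $X_t$ is
\begin{equation}\label{Eq:Mixture}
\nu_t(x)=\E\,\phi_t(x-M)=\phi_t(x)\;\E\exp\Big(\frac{2x\cdot M-|M|^2}{4t}\Big).
\end{equation}
The last factor is an everywhere finite Laplace transform. It is therefore
smooth, and it is log-convex by H\"older's inequality. Taking the logarithmic
gradient of~\eqref{Eq:Mixture} gives Tweedie's formula
\begin{equation}\label{Eq:Tweedie}
s_t:=\nabla\log\nu_t(X_t)=\frac{\E[M\,|\,X_t]-X_t}{2t}
=-\frac{\E[Z\,|\,X_t]}{\sqrt{2t}} .
\end{equation}
The roles of the exact and inexact gradients are played by
\[
U_t=\nabla f(X_t)+s_t,\qquad V_t=W+s_t .
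\]
By definition, $\|U_t\|^2=\FI(\nu_t\,\|\,\pi)$.

\subsection{Lemmas}\label{Sec:Lemmas}

The first lemma is qualitative. It supplies the finiteness and the endpoint
behavior that are used without proof in \cite{Sun}.

\begin{lemma}\label{Le:Finite}
We have $W\in L^2$, the function $H$ is finite on $[0,\gamma]$, and
$\limsup_{t\downarrow0}H(t)\le H(0)$.
\end{lemma}

\begin{proof}
Fix $t\in(0,\gamma]$. Let $P$ be the joint density of $(X,X_t)$, and let
$Q(x,x')=\pi(x')\phi_t(x'-x)$. Their second marginals are $\nu_t$ and $\pi$, so
\[
H(t)\le\KL(P\,\|\,Q)
=\E\Big[\log\frac{\nu_0}{\pi}(X)+f(X_t)-f(X)+\frac{|X_t-X|^2-2t|Z|^2}{4t}\Big].
\]
The negative part of $\log(P/Q)$ is at most $Q/P$ and hence is $P$-integrable.
We may therefore average over $Z$ first. Given $X$, the increment $X_t-X$ has
mean $-tW$ and second moment $t^2|W|^2+2nt$. By~\eqref{Eq:Smooth} and $tL\le1$,
the terms after the logarithm have conditional mean at most
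\[
t\big(nL+\tfrac34|W|^2-\nabla f(X)\cdot W\big)
\le t\big(nL+2|W-\nabla f(X)|^2-\tfrac18|W|^2\big).
\]
Thus $0\le H(t)\le H(0)+t\big(nL+2\delta^2-\frac18\|W\|^2\big)$, which gives all
three claims.
\end{proof}

The second lemma is the chain rule.

\begin{lemma}\label{Le:Chain}
The function $H$ is Lipschitz on $[a,\gamma]$ for every $a\in(0,\gamma)$, and
$H'(t)=-\langle U_t,V_t\rangle$ for almost every $t\in(0,\gamma)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Le:Finite}, the curve $t\mapsto X_t-X$ is continuously
differentiable in $L^2$ on $[a,\gamma]$, with derivative $-W+Z/\sqrt{2t}$. Also,
$\|U_t\|$ is bounded there, because~\eqref{Eq:Tweedie} gives
$\|U_t\|\le\|W\|+\delta+L\|X_t-X\|+\sqrt{n/(2t)}$.

Let $\psi_t=\log(\nu_t/\pi)$. By~\eqref{Eq:Mixture}, the function
$\log\nu_t(x)+|x|^2/(4t)$ is convex. Together with~\eqref{Eq:Smooth} and
$\frac1{4t}+\frac L2\le\frac1t$, this yields
\[
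\psi_t(x')\ge\psi_t(x)+\nabla\psi_t(x)\cdot(x'-x)-|x'-x|^2/t .
\]
For $r,t\in[a,\gamma]$, substitute $x=X_t$ and $x'=X_r$. The right side is
integrable, and we obtain
\begin{equation}\label{Eq:Tangent}
H(r)=\KL(\nu_r\,\|\,\nu_t)+\E\,\psi_t(X_r)
\ge H(t)+\langle U_t,X_r-X_t\rangle-\|X_r-X_t\|^2/t .
\end{equation}
Hence $H(t)-H(r)\le c\,|t-r|$ for a constant $c$ and all $r,t\in[a,\gamma]$.
Exchanging $r$ and $t$ shows that $H$ is Lipschitz, and so differentiable almost
everywhere. Equality holds in~\eqref{Eq:Tangent} at $r=t$. At an interior point
where $H$ is differentiable, the two sides therefore have the same derivative
in $r$:
\[
H'(t)=\big\langle U_t,\,-W+Z/\sqrt{2t}\,\big\rangle .
\]
Since $U_t$ is a function of $X_t$, we may replace $Z$ by $\E[Z\,|\,X_t]$.
By~\eqref{Eq:Tweedie}, the result is $-\langle U_t,V_t\rangle$.
\end{proof}

\subsection{Proof for an inexact drift (Theorem~\ref{Th:General})}
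\label{Sec:ProofGeneral}

Expanding the inner product in Lemma~\ref{Le:Chain} gives, for almost every $t$,
\begin{equation}\label{Eq:Polar}
2H'(t)+\FI(\nu_t\,\|\,\pi)=\|U_t-V_t\|^2-\|V_t\|^2 .
\end{equation}
By~\eqref{Eq:Tweedie}, the displacement can be written as
\begin{equation}\label{Eq:Move}
X_t-X=-tV_t+\sqrt{2t}\,\big(Z-\tfrac12\E[Z\,|\,X_t]\big).
\end{equation}
Conditional expectation is an orthogonal projection in $L^2$, so the vector in
parentheses has norm at most $\|Z\|=\sqrt n$. Consequently,
\[
\|U_t-V_t\|=\|\nabla f(X_t)-W\|
\le\delta+L\|X_t-X\|
\le\delta+L\sqrt{2nt}+\gamma L\|V_t\| .
\]
For $0\le\rho<1$, Cauchy--Schwarz gives $(b+\rho v)^2\le b^2/(1-\rho^2)+v^2$. We
apply this with $\rho=\gamma L$ and $v=\|V_t\|$. The term $\|V_t\|^2$ cancels
in~\eqref{Eq:Polar}, leaving
\[
2H'(t)+\FI(\nu_t\,\|\,\pi)
\le\frac{(\delta+L\sqrt{2nt})^2}{1-\gamma^2L^2}
\le\frac{2\delta^2+4nL^2t}{1-\gamma^2L^2}.
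\]
Integrate over $[a,\gamma]$, where $H$ is Lipschitz, and let $a\downarrow0$.
Lemma~\ref{Le:Finite} and monotone convergence give
\begin{equation}\label{Eq:Step}
\int_0^\gamma\FI(\nu_t\,\|\,\pi)\,dt
\le2\big(H(0)-H(\gamma)\big)+\frac{2\gamma\,(nL^2\gamma+\delta^2)}{1-\gamma^2L^2}.
\end{equation}

We may assume that $\KL(\nu_0\,\|\,\pi)$ and all $\delta_k$ are finite, since
otherwise \eqref{Eq:T1} is trivial. By Lemma~\ref{Le:Finite} and induction, every
$\KL(\nu_{k\gamma}\,\|\,\pi)$ is finite. Apply~\eqref{Eq:Step} with
$(X,\Fcal,Z)=(x_k,\Fcal_k,Z_k)$ and sum over $k<N$. The KL terms telescope, and
$\KL(\nu_{N\gamma}\,\|\,\pi)\ge0$. Division by $N\gamma$ proves~\eqref{Eq:T1}.
\qed

\subsection{Proof for PMC and APMC (Theorem~\ref{Th:PMC})}
\label{Sec:ProofPMC}

With $x'=x-\kappa\gamma\nabla g(x)$, the drift error splits as
\begin{align*}
\nabla f(x)-\Fcal_k(x)
={}&(\alpha_k-1)\Scal(x',\sigma_k)
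+\big[\Scal(x',\sigma_k)-\Scal(x,\sigma_k)\big]\\
&+\big[\Scal(x,\sigma_k)-\nabla\log p_{\sigma_k}(x)\big]
+\big[\nabla\log p_{\sigma_k}(x)-\nabla\log p(x)\big].
\end{align*}
The first term vanishes when $\alpha_k=1$, and the second when $\kappa=0$. The
assumptions bound each remaining term, so
\[
\delta_k^2\le4\big[(\alpha_k-1)^2R_s^2+\kappa\gamma^2L_{\sigma_k}^2R_g^2
+\varepsilon_{\sigma_k}^2+C^2\sigma_k^2\big].
\]
We have $L\le\Lmax$, and $L_{\sigma_k}\le\Lmax$ because $\alpha_k\ge1$. The
step-size condition therefore implies
\[
\frac{2}{1-\gamma^2L^2}\le\frac{64}{31}<\frac94,
\qquad
9\gamma^2L_{\sigma_k}^2\le\frac{9}{\sqrt{32}}\,\gamma\Lsmax\le2\gamma\Lsmax .
\]
Substituting these three estimates into~\eqref{Eq:T1} proves~\eqref{Eq:T2}.
\qed

\end{document}
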